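# On resampling the Lorenz curve under arbitrary sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with inference on a superpopulation Lorenz curve when the sampling design is an arbitrary algorithm and only the sampled units are observed. The design is re-run on a multinomial pseudo-population of size $m$, smaller than the population size $N$. Suppose that weighted means of bounded variables are $\sqrt N$-consistent and that the effective sample size is of order $N$. We prove that, for $m$ up to $(1-\delta)\log N/I_N$, where $I_N$ is a relative entropy of the weights, no test fixed in advance can tell the pseudo-population from a real population. As a consequence, the scheme recovers the limit law of any plug-in estimator that has one, with no assumption of high entropy, positive joint inclusion probabilities or normality. The bound on $m$ is sharp, constant included. For negatively associated, pivotal and cube designs it improves to $m=o(\sqrt N)$. The results yield $(i)$ confidence bands for the Lorenz curve, $(ii)$ intervals for the Gini ratio, and $(iii)$ a test for Lorenz dominance.

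## 1 Introduction

Comparisons of income inequality rest on the Lorenz curve and on the indices derived from it. For i.i.d. data its sampling theory is well understood; see Csörgő et al. (1986) and Beare and Kaji (2026). Income data, however, come from surveys. Stratified and multi-stage plans were treated by Zheng (2002) and Bhattacharya (2007). Conti et al. (2018) considered unequal probability sampling without replacement, and obtained confidence bands and a dominance test for the superpopulation curve. Their tool is the scheme of Conti and Di Iorio (2018): a pseudo-population as large as the real one is drawn from the weighted sample, and is then sampled again. The scheme is justified when the design is close to rejective sampling in Hellinger distance.

Many designs are adopted precisely because they are far from rejective sampling. Examples are systematic sampling from a sorted list, the pivotal and local pivotal methods (Deville and Tillé, 1998; Grafström et al., 2012), and balanced sampling (Chauvet and Tillé, 2006). Under such designs many joint inclusion probabilities may vanish. Existing justifications of pseudo-population methods concern high entropy designs or a few specific plans (Wang et al., 2019; Conti et al., 2020). Recent methods of wider scope use the design variables of *all* population units (Chiba and Morikawa, 2026; Greene and Dasgupta, 2026). As Conti et al. (2018) stress, the users of a survey seldom have that information.

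The present paper asks whether a single resampling scheme, based on the sampled units and on the selection algorithm alone, can be valid for every design. At the superpopulation level the answer is affirmative, provided the pseudo-population is *small*.

* Under little more than $\sqrt N$-consistency of weighted means, a pseudo-population of logarithmic size behaves as an i.i.d. population (Theorem 1). Re-running the design on it recovers the limit law of the estimator, whatever that law is (Theorem 2).
* The admissible size is determined exactly. There is a design, asymptotically equivalent to simple random sampling for each fixed variable, for which the scheme is valid below $(1-\delta)\log_2N$ and invalid above $(1+\delta)\log_2N$ (Theorem 3).
* For many designs in common use the admissible size is nearly $\sqrt N$ (Propositions 2 and 3).

The existence of a limit law is an assumption, which cannot be removed. The results are asymptotic, for a fixed superpopulation and a non-vanishing sampling fraction.

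Resampling fewer units than were observed is due to Politis and Romano (1994) and Bickel et al. (1997). Our passage from Theorem 1 to Theorem 2 is their argument. What is new is Theorem 1 and its converse: for independent data it is evident that a small resample is nearly i.i.d., whereas here the design sees the whole population and may select from it in any way. Inverse sampling (Hinkins et al., 1997; Rao et al., 2003) also extracts simple samples from complex ones, through algorithms tailored to particular designs. Leung (2022) obtains tests under little more than root-$n$ consistency, at the price of a slower rate, while the bands below have width of order $N^{-1/2}$. Our threshold has the same form as the sample size required in importance sampling (Chatterjee and Diaconis, 2018). Two steps of the proof are adapted from the randomization argument of Nikishin (1970) and from sampling lemmas for dense graphs (Borgs et al., 2008).

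Section 2 contains notation and assumptions, and Section 3 the limit law of the Lorenz process. The resampling procedure and the main results are in Section 4. Sections 5, 6 and 7 deal with confidence bands, the Gini index and Lorenz dominance. Section 8 works out the case of systematic sampling. Proofs are in the Appendix.

## 2 The problem

### 2.1 Superpopulation model

Unit $i=1,\dots,N$ carries $Z_i=(Y_i,T_i)$, where $Y_i\ge0$ is the variable of interest and $T_i$, with values in a Polish space, collects the design variables. The $Z_i$ have common law $P$, and $P_N$ is their empirical law. We write $Ph=\int h\,dP$, and $P^m$ for the $m$-fold product of $P$.

Let $F$, $Q$ and $\mu$ be the distribution function (d.f.), quantile function and mean of $Y_i$, with $Q(0)=Q(0+)$ and $Q(1)=Q(1-)$. The generalized Lorenz curve and the Lorenz curve are
$$G(p)=\int_0^pQ(u)\,du,\qquad L(p)=G(p)/\mu,\qquad 0\le p\le1 .$$

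### 2.2 Sampling design

A *design* is a randomized rule (a Markov kernel), given for each population size, that maps any list $z_1,\dots,z_N$ to weights $w_i\ge0$ with $\sum_iw_i=1$. Population sizes may be restricted to an infinite set of integers. The data are the pairs $(Z_i,w_i)$ with $w_i>0$, and $P$ is estimated by
$$\widehat P=\sum_{i=1}^Nw_i\,\delta_{Z_i}.$$
The corresponding d.f. and Lorenz curve are $\widehat F$ and $\widehat L$, with $\widehat L(p)=p$ if the estimated mean is zero.

The leading case is that of *Hájek weights* $w_i=D_i/(\pi_i\widehat N)$, where $D_i$ is the inclusion indicator, $\pi_i$ the inclusion probability and $\widehat N=\sum_iD_i/\pi_i$. Non-negative calibrated weights are also allowed. Unless conditioning is indicated, probabilities refer to the model and the design jointly. Define
$$U_Nh=\sqrt N(\widehat Ph-Ph),\qquad \kappa_N=N\sum_iw_i^2,\qquad I_N=\sum_iw_i\log(Nw_i).$$
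Thus $N/\kappa_N$ is Kish's effective sample size, and $0\le I_N\le\log\kappa_N$. For Hájek weights, $I_N=\sum_iw_i\log(1/\pi_i)+\log(N/\widehat N)$. For a self-weighting sample of size $n$, $I_N=\log(N/n)$.

### 2.3 Assumptions

The main theorem uses only the first three assumptions below.

* **A1.** $Z_1,\dots,Z_N$ are i.i.d. with law $P$.
* **A2.** $\kappa_N=O_p(1)$.
* **A3.** $U_Nh=O_p(1)$ for every bounded measurable $h$.

The last two are used for the Lorenz curve.

* **A4.** There is a function $\omega\ge1$ with $P\omega<\infty$ such that $U_Nh$ converges in distribution for every $h$ in the Hilbert space $H=\{h:P(\omega h^2)<\infty\}$.
* **A5.** $\mu>0$, $Q$ is continuous on $(0,1)$, and $\int_0^\infty\{E[\omega(Z_1)1_{(Y_1>y)}]\}^{1/2}dy<\infty$.

A4 implies A3, and its limits need not be normal. The function $\omega$ accommodates unbounded weights, the natural choice being the reciprocal of the limiting inclusion probability. If $E[\omega(Z_1)\mid Y_1]$ is bounded, the integral in A5 is finite as soon as $EY_1^{2+\epsilon}<\infty$.

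## 3 Basic asymptotic results

For $g\in L^1[0,\infty)$ define
$$\ell(g)(p)=-\frac1\mu\Big\{\int_0^{Q(p)}g(y)\,dy-L(p)\int_0^{Q(1)}g(y)\,dy\Big\}.$$

**Proposition 1.** *Under A1, A4 and A5, $\sqrt N(\widehat F-F)$ converges in distribution in $L^1[0,\infty)$ to some $\mathcal W$, and $\sqrt N(\widehat L-L)$ converges in distribution in $C[0,1]$ to $\mathcal L=\ell(\mathcal W)$.*

*Proof.* See Appendix.

Hence the Lorenz process has a limit whenever weighted means do. The law of $\mathcal L$ depends on $P$ and on the design, and in general no formula for it is available.

## 4 The resampling procedure

### 4.1 Pseudo-population

Given the data, draw $Z_1^*,\dots,Z_m^*$ independently from $\widehat P$. For $m=N$ this is the multinomial pseudo-population used by Conti et al. (2018). Its conditional law is $\widehat P^m$, whereas a real population of size $m$ has law $P^m$. We compare the two through
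$$\Delta_N(m)=\sup_\varphi E\,\big|\widehat P^m\varphi-P^m\varphi\big|,$$
where $\varphi$ ranges over all measurable functions of $m$ units with values in $[0,1]$. Below, $m=m_N$ is a deterministic sequence.

**Theorem 1.** *Assume A1–A3. Suppose that $m=O(\log N)$ and that, for some $\delta>0$,*
$$\Pr\{m\,I_N\le(1-\delta)\log N\}\to1. \tag{1}$$
*Then $\Delta_N(m)\to0$. In particular, this holds for every $m=o(\log N)$.*

*Proof.* See Appendix.

The difficulty is the following. Once some pseudo-units have been drawn, $\varphi$ becomes a function of the next one. That function depends on population units that the design has seen, while A3 concerns only functions fixed in advance. The proof shows that no design can exploit this on average.

### 4.2 Resampling scheme

The procedure has two phases.

* **Ph 1.** Draw a pseudo-population $Z_1^*,\dots,Z^*_m$ from $\widehat P$. Let $P_m^*$ be its empirical law.
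* **Ph 2.** Apply to it the original design for population size $m$. With the resulting weights, form $\widehat P^*=\sum_kw_k^*\delta_{Z_k^*}$.

Let $\theta(\cdot)$ be a parameter with values in a separable Banach space. It is assumed to be defined at $P$ and at finitely supported laws, and to be measurable in the support points and weights. Convergence of a resampling law means weak convergence, in probability, of the conditional law given the data.

**Theorem 2.** *Assume A1, $m\to\infty$ and $\Delta_N(m)\to0$. Let $\tau_N$ be positive constants.*

*(a) If $\tau_N\{\theta(\widehat P)-\theta(P)\}$ has a limit law and $\tau_m/\tau_N\to0$, the resampling law of $\tau_m\{\theta(\widehat P^*)-\theta(\widehat P)\}$ converges to the same limit.*

*(b) If $\tau_N\{\theta(\widehat P)-\theta(P_N)\}$ has a limit law, the resampling law of $\tau_m\{\theta(\widehat P^*)-\theta(P_m^*)\}$ converges to the same limit.*

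*Proof.* See Appendix.

Part (b) covers finite population parameters, under the joint law of model and design. Two-stage surveys are covered when primary units are i.i.d. and are subsampled independently of each other and of the first stage. It suffices to include in $Z_i$ the subsample that unit $i$ would provide. The second stage then never has to be repeated.

The existence of a limit is necessary. Suppose that the errors $\sqrt N\{\theta(\widehat P)-\theta(P)\}$ are tight, and let $m$ run slowly through a subsequence along which their laws converge. Under A1–A3, the proof of Theorem 2 shows that the resampling law tends to that subsequential limit. So the scheme is correct for every slowly growing $m$ only if the whole sequence converges.

### 4.3 Size of the pseudo-population

The restriction (1) belongs to the problem and not to the proof.

**Theorem 3.** *Let $T_i$ be uniform on $[0,1]$, let $Y_i=1+T_i$, and let population sizes be even. There is a design of fixed size $N/2$, with all $\pi_i=1/2$ and Hájek weights, having the following properties.*

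*(a) For every $h\in L^2(P)$, $U_Nh$ is asymptotically normal with mean zero and variance $2\operatorname{Var}h(Z_1)$, as under simple random sampling. In particular A1–A5 hold, and $I_N=\log2$.*

*(b) If $(1+\delta)\log_2N\le m\le N$ for some $\delta>0$, then $\Delta_N(m)\to1$, and the resampling law of $\sqrt m(\widehat L^*-\widehat L)$ converges to the law of $\mathcal L/\sqrt2$ instead of that of $\mathcal L$.*

*Proof.* See Appendix.

For this design the scheme is therefore valid when $m\to\infty$ with $m\le(1-\delta)\log_2N$. Above the threshold, the nominal 95% interval for the Gini ratio in Section 6 has asymptotic coverage $2\Phi(1.96/\sqrt2)-1\approx0.83$.

A logarithmic size is only of theoretical use. Much larger sizes are admissible when the design has exponential concentration.

**Proposition 2.** *Assume A1 and use Hájek weights, with all $\pi_i\ge c>0$. Suppose that, for a constant $\gamma$,*
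$$E\Big[e^{\sum_ia_i(D_i-\pi_i)}\,\Big|\,Z_1,\dots,Z_N\Big]\le e^{\gamma\sum_ia_i^2}\qquad\text{whenever } 0\le a_i\le1/\gamma. \tag{2}$$
*Then $\Delta_N(m)\to0$ for every $m=o(\sqrt N)$. Inequality (2) holds if, given the population, either*

*(i) $D_1,\dots,D_N$ are negatively associated; or*

*(ii) $(D_i)$ is reached from $(\pi_i)$ in finitely many steps by a martingale in $[0,1]^N$ that changes at most $q$ coordinates per step, with $q$ fixed.*

*Conversely, if $F$ is continuous and $m/\sqrt N\to\infty$, then $\Delta_N(m)\to1$ for every design.*

*Proof.* See Appendix.

Case (i) includes stratified simple random sampling with any number of strata (Joag-Dev and Proschan, 1983), and rejective, Sampford and Pareto sampling (Brändén and Jonasson, 2012). Case (ii) includes the pivotal and local pivotal methods. It also includes the fast cube method with a fixed number of balancing variables and landing by suppression of variables.

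## 5 Construction of confidence bands

In Sections 5–7 we assume A1, A4 and A5, and take $m\to\infty$ with $m/N\to0$ and $\Delta_N(m)\to0$. Under A2 such a choice is always possible, by Theorem 1. A law with d.f. $J$ is called *regular at $u$* if $J$ is continuous on an interval $[a,b]$ with $J(a)<u<J(b)$. A continuous $J$ is regular at every $u\in(0,1)$.

The band is computed as follows.

1. Repeat Ph 1 and Ph 2 independently $M$ times, obtaining Lorenz curves $\widehat L_1^*,\dots,\widehat L_M^*$.
2. Let $\widehat d$ be the $(1-\alpha)$-quantile of the $M$ values $\sqrt m\sup_p|\widehat L_j^*(p)-\widehat L(p)|$.

**Corollary 1.** *If the law of $\sup_p|\mathcal L(p)|$ is regular at $1-\alpha$, then, as $N,M\to\infty$,*
$$\Pr\big\{|\widehat L(p)-L(p)|\le\widehat d/\sqrt N\ \text{ for all } p\in[0,1]\big\}\to1-\alpha .$$

## 6 Gini concentration index

Let $R=1-2\int_0^1L(p)\,dp$, and define $\widehat R$ and $\widehat R_j^*$ in the same way. Let $\widehat t_u$ be the $u$-quantile of the $M$ values $\sqrt m(\widehat R_j^*-\widehat R)$.

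**Corollary 2.** *If the law of $-2\int_0^1\mathcal L(p)\,dp$ is regular at $\alpha/2$ and $1-\alpha/2$, the interval*
$$\big[\widehat R-\widehat t_{1-\alpha/2}/\sqrt N,\ \widehat R-\widehat t_{\alpha/2}/\sqrt N\big]$$
*has asymptotic level $1-\alpha$.*

## 7 Testing for Lorenz dominance

Consider two independent surveys, possibly with different designs, indexed by the suffixes 1 and 2. Suppose that $\rho_N=N_1/(N_1+N_2)\to\rho\in(0,1)$. The null hypothesis is $H_0$: $L_1(p)\ge L_2(p)$ for all $p$. Resample the two surveys independently, and let $\widehat c$ be the $(1-\alpha)$-quantile of $M$ replicates of
$$\sup_p\Big\{\sqrt{\rho_Nm_2}\,(\widehat L_2^*-\widehat L_2)(p)-\sqrt{(1-\rho_N)m_1}\,(\widehat L_1^*-\widehat L_1)(p)\Big\}.$$
Reject $H_0$ when $\sqrt{\rho_NN_2}\,\sup_p(\widehat L_2-\widehat L_1)(p)>\widehat c$.

**Corollary 3.** *Suppose the law of $\sup_p(\sqrt\rho\,\mathcal L_2-\sqrt{1-\rho}\,\mathcal L_1)(p)$ is regular at $1-\alpha$. Then the rejection probability is asymptotically at most $\alpha$ under $H_0$. It tends to $\alpha$ if $L_1=L_2$, and to 1 if $H_0$ is false.*

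## 8 An example: systematic sampling

Let $T_i$ be real with a continuous d.f. Sort the units by $T_i$ and select every $k$-th unit from a uniform random start. Here $k\ge2$ is fixed, and population sizes are multiples of $k$. Given the population, only $k$ samples are possible, and Proposition 2 does not apply.

**Proposition 3.** *Assume A1, and use this design with Hájek weights.*

*(a) A2 holds, and A4 holds with $\omega=1$. The limit of $U_Nh$ is centered normal with variance $\operatorname{Var}E[h\mid T]+k\,E\operatorname{Var}(h\mid T)$.*

*(b) $\Delta_N(m)\to0$ whenever $m^2\log N/N\to0$.*

*(c) Let $m=N$, and let $Y_i$ be independent of $T_i$ with variance $\sigma^2\in(0,\infty)$. The sample mean $\bar Y$ and its resampled version $\bar Y^*$ satisfy*
$$N\,E(\bar Y^*-\bar Y)^2\le(k^{-1}+k^{-1/2})\,k\sigma^2,$$
*whereas the asymptotic variance of $\sqrt N(\bar Y-\mu)$ is $k\sigma^2$.*

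*Proof.* See Appendix.

Thus a small pseudo-population gives asymptotically exact inference, with no smoothness of the regression of $Y$ on $T$. By Fatou's lemma the full-size scheme is inconsistent for every $k\ge3$. For $k=100$ it understates the standard error by a factor of at least 3. Using simple random sampling in Ph 2 is no remedy: it amounts to Efron's bootstrap, and ignores the gain from sorting.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line. The first two lemmas are the core of Theorem 1.

**Lemma 1.** *Assume A1. Let $h_x(z)$ be jointly measurable, and let $\nu$ be a probability measure for $x$. For each $\epsilon>0$ there are $C$ and $N_0$, not depending on $(h_x)$ or $\nu$, such that for $N\ge N_0$:*

*(a) under A4, if all $\|h_x\|_H\le1$, then $\Pr\{\int(U_Nh_x)^2d\nu>C\}\le\epsilon$;*

*(b) under A3, if all $|h_x|\le1$, then $\Pr\{\int(U_Nh_x)^2d\nu>C\log N\}\le\epsilon$.*

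*Proof.* Put $\eta=\epsilon/36$. Let $\mathbb B$ be $H$ in case (a) and $L^\infty(P)$ in case (b). Each $U_N$ is linear and continuous in probability on $\mathbb B$. The sets $\{h:\sup_N\Pr(|U_Nh|>k)\le\eta\}$, $k=1,2,\dots$, are therefore closed, and they cover $\mathbb B$. By Baire's theorem one of them contains a ball. Taking differences, we find $C_0$ such that
$$\Pr(|U_Nh|>C_0\|h\|_{\mathbb B})\le2\eta\qquad\text{for all } h \text{ and } N.$$

Independently of the data, draw $x_1,\dots,x_b$ i.i.d. from $\nu$ and independent random signs $\varepsilon_a$. Put $g=b^{-1/2}\sum_a\varepsilon_ah_{x_a}$. We claim that
$$\Pr(|U_Ng|>u)\le3\eta ,$$
with $u=C_0\eta^{-1/2}$ in case (a) and $u=2C_0\sqrt{\log N}+1$ in case (b).

In case (a) this follows from $E\|g\|_H^2\le1$. In case (b), let $\tilde g=g\,1(|g|\le2\sqrt{\log N})$. By Hoeffding's inequality, $\Pr\{g(z)\ne\tilde g(z)\}\le2N^{-2}$ for each $z$. Hence $\widehat Pg=\widehat P\tilde g$ outside an event of probability $2/N$. Moreover $\sqrt N\,E[P|g-\tilde g|]\le\sqrt{2/N}$, by the Cauchy–Schwarz inequality. The claim follows for large $N$, uniformly in $b$.

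Given the data and the $x_a$, the variable $U_Ng$ is a Rademacher sum with second moment $V_b=b^{-1}\sum_a(U_Nh_{x_a})^2$ and fourth moment at most $3V_b^2$. By the Paley–Zygmund inequality, $(U_Ng)^2\ge V_b/2$ with conditional probability at least $1/12$. Thus $\Pr(V_b>2u^2)\le36\eta$. Let $b\to\infty$, and apply the strong law and Fatou's lemma. ∎

The next lemma says that a test function indexed by population units is, on average, no worse than one indexed by independent draws from $P$. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $X_a$ are independent positive semidefinite $d\times d$ matrices with $\|X_a\|\le r$ and $\|\sum_aEX_a\|\le b$, then
$$\Pr\Big(\Big\|\sum_aX_a\Big\|\ge6b\Big)\le d\,(e/6)^{6b/r}. \tag{3}$$

**Lemma 2.** *Assume A1 and $1\le j\le N/8$. Let $h_z$ be a jointly measurable family indexed by $j$-tuples $z$ of units, with $|h_z|\le1$. Put*
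$$A=\int(\widehat Ph_z)^2\,dP_N^j(z),\qquad B=\int(\widehat Ph_z)^2\,dP^j(z).$$
*Then*
$$A\le48B+Cj^2\kappa_N\frac{\log N}{N}+\xi,$$
*where $C$ is absolute, $\xi\ge0$ and $E\xi\le8N^{-3}$.*

*Proof.* Let $\mathcal F$ be generated by the population and the weights. Relabel the pairs $(Z_i,w_i)$ by an independent uniform permutation, obtaining $(Z_i',w_i')$. The $Z_i'$ are i.i.d. with law $P$. Put $N'=\lfloor N/2\rfloor$ and $b=\lfloor N'/j\rfloor\ge N/(4j)$. From $Z_1',\dots,Z'_{N'}$ form $b$ consecutive disjoint $j$-tuples $z^1,\dots,z^b$. Define
$$S(h)=\sum_{i>N'}w_i'\,h(Z_i').$$

*Step 1.* The proportion of $j$-tuples of labels containing a repetition is at most $j^2/N$, so
$$A\le E[(\widehat Ph_{z^1})^2\mid\mathcal F]+j^2/N.$$
Given $\mathcal F$ and the first $j$ values of the permutation, the units entering $S$ are a simple random sample from the other $N-j$ units. The conditional mean of $S(h_{z^1})$ is therefore
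$$\frac{N-N'}{N-j}\Big\{\widehat Ph_{z^1}-\sum_{i\le j}w_i'h_{z^1}(Z_i')\Big\},$$
and the first factor is at least $1/2$. Also $E[(\sum_{i\le j}w_i')^2\mid\mathcal F]\le j^2\kappa_N/N^2$. Jensen's inequality and the symmetry among the $b$ tuples give
$$A\le8\,E\Big[\frac1b\sum_{a=1}^bS(h_{z^a})^2\,\Big|\,\mathcal F\Big]+\frac{j^2}N+\frac{2j^2\kappa_N}{N^2}. \tag{4}$$

*Step 2.* Now condition on $(Z_i')_{i>N'}$ only. The vectors $g_a=(h_{z^a}(Z_i'))_{i>N'}$ are conditionally i.i.d., with $\|g_a\|^2\le N$. Let $\Sigma$ be the conditional mean of $g_ag_a^\top$, and put $\lambda=N\log N/b$. Apply (3) to
$$X_a=(\Sigma+\lambda\,\mathrm{Id})^{-1/2}g_ag_a^\top(\Sigma+\lambda\,\mathrm{Id})^{-1/2},\qquad r=b/\log N.$$
Outside an event $\mathcal E$ of probability at most $N(e/6)^{6\log N}\le N^{-3}$,
$$\frac1b\sum_a\langle g_a,v\rangle^2\le6\,(v^\top\Sigma v+\lambda\|v\|^2)\qquad\text{for all vectors } v.$$
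Since this holds for all $v$ at once, we may take $v=(w_i')_{i>N'}$, however the weights depend on the population. As $\|v\|^2\le\kappa_N/N$ and $|S(h_z)|\le1$, we obtain
$$\frac1b\sum_aS(h_{z^a})^2\le6\int S(h_z)^2\,dP^j(z)+24j\kappa_N\frac{\log N}N+1_{\mathcal E}. \tag{5}$$

*Step 3.* For fixed $z$, the second moment formula for simple random sampling gives
$$E[S(h_z)^2\mid\mathcal F]\le(\widehat Ph_z)^2+\kappa_N/N.$$
Combine this with (4), (5) and $\kappa_N\ge1$, and take $\xi=8\Pr(\mathcal E\mid\mathcal F)$. ∎

**Proof of Theorem 1.** Fix any sequence $\varphi=\varphi_N$. It suffices to prove that $\widehat P^m\varphi-P^m\varphi\to0$ in probability.

Let $\varphi_j$ be the function of $j$ units obtained by integrating the last $m-j$ arguments of $\varphi$ against $P$. For $0\le j<m$ and a $j$-tuple $z$, put $h_{j,z}=\varphi_{j+1}(z,\cdot)-\varphi_j(z)$. Then $|h_{j,z}|\le1$ and $Ph_{j,z}=0$. By telescoping,
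$$\widehat P^m\varphi-P^m\varphi=\sum_{j=0}^{m-1}\int\widehat Ph_{j,z}\,d\widehat P^j(z). \tag{6}$$

Let $A_j,B_j$ be the quantities of Lemma 2 for the family $h_{j,z}$, so that $A_0=B_0$. Apply Lemma 1(b) with $x=(j,z)$, where $j$ is uniform and $z$ has law $P^j$. This gives $\sum_jB_j=O_p(m\log N/N)$. By Lemma 2, A2 and $m=O(\log N)$,
$$\sum_jA_j=O_p(\log^4N/N). \tag{7}$$

For $0<s\le1/2$ put $I(s)=s^{-1}\log\sum_iw_i(Nw_i)^s\ge0$. Apply Hölder's inequality to the sum over $j$-tuples of labels, with exponents $1+s$ and $(1+s)/s\ge2$. Since $|\widehat Ph_{j,z}|\le1$,
$$\int|\widehat Ph_{j,z}|\,d\widehat P^j(z)\le\big(e^{jI(s)}A_j\big)^{s/(1+s)}. \tag{8}$$

To bound $I(s)$, note that $e^{sx}\le1+sx+2s^2e^{|x|}$ for all real $x$. Take $x=\log(Nw_i)$ and average with weights $w_i$. The average of $e^{|x|}$ is at most $\kappa_N+1\le2\kappa_N$. Hence $I(s)\le I_N+4s\kappa_N$.

Given $\epsilon>0$, choose $K$ with $\Pr(\kappa_N>K)\le\epsilon$ for all $N$. Then fix $s$ so small that $4sKm\le(\delta/2)\log N$ for large $N$. By (1), $e^{mI(s)}\le N^{1-\delta/2}$ with probability at least $1-\epsilon-o(1)$. On this event, (6)–(8) give
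$$|\widehat P^m\varphi-P^m\varphi|\le m\,\big\{O_p(N^{-\delta/2}\log^4N)\big\}^{s/(1+s)}=o_p(1).$$
Since $\epsilon$ is arbitrary, $\Delta_N(m)\to0$. Finally, $I_N\le\log\kappa_N=O_p(1)$, so (1) holds when $m=o(\log N)$. ∎

**Proof of Theorem 2.** Let $g$ be Lipschitz with values in $[0,1]$. For a list $z$ of $m$ units, let $\widehat P_z$ be the weighted law that the design produces from $z$. Put
$$\varphi(z)=E\,g\big(\tau_m\{\theta(\widehat P_z)-\theta(P)\}\big),$$
the expectation being over the design only.

Then $P^m\varphi$ tends to the integral of $g$ under the limit law. On the other hand, $\widehat P^m\varphi$ is the resampling expectation of $g(\tau_m\{\theta(\widehat P^*)-\theta(P)\})$. The two differ by $o_p(1)$, because $\Delta_N(m)\to0$. Replacing $\theta(P)$ by $\theta(\widehat P)$ changes the resampling expectation by $O_p(\tau_m/\tau_N)$.

In a separable space, countably many such $g$ determine weak convergence, and (a) follows. For (b), replace $\theta(P)$ in $\varphi$ by the value of $\theta$ at the empirical law of $z$. No recentering is then needed. ∎

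The next lemma is the convexity argument that Beare and Kaji (2026) use for i.i.d. data.

**Lemma 3.** *Assume A5. Let $F_{1N},F_{2N}$ be d.f.s concentrated on the support of $F$, with $\|F_{iN}-F\|_1\to0$. If $a_N>0$ and $a_N(F_{1N}-F_{2N})\to g$ in $L^1$, their Lorenz curves satisfy $a_N(L_{1N}-L_{2N})\to\ell(g)$ uniformly.*

*Proof.* For $0<p<1$ we have $G(p)=\max_q\int_0^q(p-F(y))\,dy$, with the maximum attained at $Q(p)$. The same holds for each $F_{iN}$. Hence $G_{1N}(p)-G_{2N}(p)$ lies between the two numbers $-\int_0^{Q_{iN}(p)}(F_{1N}-F_{2N})$, $i=1,2$.

The $Q_{iN}$ are monotone, take values in $[Q(0),Q(1)]$, and converge pointwise to the continuous function $Q$. They therefore converge uniformly as maps into the compact interval $[0,\infty]$, on which $q\mapsto\int_0^qg$ is continuous. Thus $a_N(G_{1N}-G_{2N})(p)\to-\int_0^{Q(p)}g$ uniformly on $(0,1)$, and by continuity on $[0,1]$. The quotient rule completes the proof. ∎

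**Proof of Proposition 1.** With $h_y=1_{(Y>y)}$ we have $\sqrt N(\widehat F-F)(y)=-U_Nh_y$. By A5, $y\mapsto h_y$ is Bochner integrable in $H$. Given $\eta>0$, choose a simple function $y\mapsto h_y^\eta$ such that $d_y=h_y-h_y^\eta$ satisfies $\int\|d_y\|_Hdy\le\eta$. By A4, linearity and the Cramér–Wold device, $y\mapsto U_Nh_y^\eta$ converges in distribution in $L^1$.

Apply Lemma 1(a) to $d_y/\|d_y\|_H$, with $\nu(dy)$ proportional to $\|d_y\|_Hdy$. By the Cauchy–Schwarz inequality,
$$\Pr\Big(\int|U_Nd_y|\,dy>\sqrt C\,\eta\Big)\le\epsilon,$$
where $C$ depends on $\epsilon$ but not on $\eta$. The laws of $\sqrt N(\widehat F-F)$ thus form a Cauchy sequence in the Prokhorov metric, and so they converge. The second assertion follows from Lemma 3 and the extended continuous mapping theorem. ∎

**Proof of Theorem 3.** Let $v_K(t)\in\{0,1\}^K$ be the first $K$ binary digits of $t$. Inner products are taken modulo 2. An *affine hyperplane* is a set $\{v:\langle a,v\rangle=b\}$ with $a\ne0$; such sets are the standard source of pairwise independent selections.

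*The design.* Put the $N$ units in random order. Say that an *alarm* occurs if, for some $K\ge\log_2N$ with $K+\lceil\sqrt K\rceil\le N$, the vectors $v_K(T_i)$ of the first $K+\lceil\sqrt K\rceil$ units lie in one affine hyperplane.

* If there is an alarm, sort the units by $T_i$, form consecutive pairs, and select one unit at random from each pair.
* Otherwise, put $K=\lceil\log_2N\rceil$, and draw $a\in\{0,1\}^K$ and $b\in\{0,1\}$ uniformly. Split the units into two groups according to the sign of $\chi(T_i)=(-1)^{\langle a,v_K(T_i)\rangle+b}$. Move randomly chosen units from the larger group to the smaller until the sizes are equal. Select the group associated with the sign $+1$.

Changing $b$ exchanges the groups, so $\pi_i=1/2$ in both cases. For an i.i.d. population, the probability of an alarm is at most
$$\sum_{K\ge\log_2N}2^{K+1}\,2^{-K-\sqrt K}\to0. \tag{9}$$

*Part (a).* By (9) we may suppose that the second rule is always used. Let $Ph=0$. Apart from the moved units, $U_Nh$ equals
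$$N^{-1/2}\sum_i(1+\chi(T_i))\,h(Z_i). \tag{10}$$
Given $(a,b)$, the summands are i.i.d. and dominated by $2|h(Z_i)|$. Their mean is $\pm c(a)$, where $c(a)$ is a Walsh coefficient of $h$.

Regard $a$ as a finitely supported binary sequence. Then $\sum_ac(a)^2\le Ph^2$, and $a$ is uniform on $2^K\ge N$ values. For any fixed finite set $\mathcal A$,
$$\Pr(a\in\mathcal A)\to0,\qquad E[Nc(a)^2;\,a\notin\mathcal A]\le\sum_{a\notin\mathcal A}c(a)^2 .$$
Hence $\sqrt Nc(a)\to0$ in probability. The second moment of the summands is $2Ph^2+2P(\chi h^2)$, and $P(\chi h^2)\to0$ in probability by the Riemann–Lebesgue lemma for Walsh functions. By Lindeberg's theorem, (10) is asymptotically normal with mean zero and variance $2Ph^2$.

The number of moved units is $|\sum_i\chi(T_i)|/2=O_p(\sqrt N)$. They are a simple random sample from a group in which $h$ has mean $o_p(1)$ and $h^2$ has mean $O_p(1)$. Their total is therefore $o_p(\sqrt N)$, which proves (a). It follows that $\mathcal W$ is distributed as $\sqrt2\,\mathcal B\circ F$, with $\mathcal B$ a Brownian bridge.

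*Part (b).* Let $K=\lceil\log_2N\rceil$. Then $K\ge\log_2m$, and $K+\lceil\sqrt K\rceil\le m$ for large $N$. With probability tending to 1, all but a proportion $O_p(N^{-1/2})$ of the sampled units lie in the affine hyperplane $\{v:\langle a,v\rangle=b\}$. The first $K+\lceil\sqrt K\rceil$ pseudo-units therefore all lie in it, with conditional probability $1-o_p(1)$, and then the alarm occurs in Ph 2. Let $\varphi$ be the probability of an alarm given a list of $m$ units. Comparison with (9) gives $\Delta_N(m)\to1$.

After an alarm, $\widehat F^*$ is uniformly within $1/m$ of the d.f. $F_m^*$ of the pseudo-population, because $Y$ is increasing in $T$. Moreover, $\sqrt m(F_m^*-\widehat F)$ is conditionally distributed as a uniform empirical process composed with $\widehat F$, and $\sup_y|\widehat F-F|\to0$ in probability. By Donsker's theorem, the resampling law of $\sqrt m(\widehat F^*-\widehat F)$ converges in $L^1$ to that of $\mathcal B\circ F$. Apply Lemma 3 along almost surely convergent subsequences. The resampled Lorenz process then has limit $\ell(\mathcal B\circ F)$, which is distributed as $\mathcal L/\sqrt2$. ∎

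**Proof of Proposition 2.** Changing one unit changes $P_N^m\varphi$ by at most $m/N$. By the Efron–Stein inequality its variance is at most $m^2/N$. Its bias for $P^m\varphi$ is at most $m^2/N$, the proportion of tuples with a repetition. It remains to compare $\widehat P^m\varphi$ with $P_N^m\varphi$, and we condition on the population.

Put $r_i=D_i/\pi_i$ and $\bar r=N^{-1}\sum_ir_i$. For a tuple $J$ of labels let $r_J=\prod_{i\in J}r_i$, repetitions included. With $\tilde\varphi=\varphi-P_N^m\varphi$,
$$\widehat P^m\varphi-P_N^m\varphi=\bar r^{-m}\Psi,\qquad\Psi=N^{-m}\sum_Jr_J\,\tilde\varphi(Z_J).$$
Letting $a_i=t/\pi_i$ with $t\downarrow0$ in (2) gives $\operatorname{Var}\bar r\le2\gamma/(c^2N)$. Hence $\bar r^m\to1$ in probability.

On $2m$-tuples of labels, equipped with the uniform law, define $u(J)=Er_J$. Then
$$E\Psi^2=\langle u-1,\tilde\varphi\otimes\tilde\varphi\rangle\le\|u-1\|_2.$$
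Let $r'$ be an independent copy of $r$. Using $E\bar r^{2m}\ge1$ and $x^{2m}\le e^{2m(x-1)}$ for $x\ge0$, we get
$$\|u-1\|_2^2\le E\Big(\frac1N\sum_ir_ir_i'\Big)^{2m}-1\le E\exp\Big\{\frac{2m}N\sum_ir_i'(r_i-1)+\frac{2m}N\sum_i(r_i'-1)\Big\}-1.$$
Apply (2) first to $r$ given $r'$, and then to $r'$. For large $N$ the right side is at most $\exp\{8\gamma m^2/(c^4N)\}-1$, which tends to zero.

In case (i), the left side of (2) is at most the product of its marginal counterparts, and Hoeffding's lemma applies.

In case (ii), let $x$ be the current state of the martingale and $d$ its next increment. For $0\le a_i\le1/(4q)$ put
$$V=\sum_ia_ix_i+4q\sum_ia_i^2x_i(1-x_i).$$
The increment of $V$ is $\zeta-4q\sum_ia_i^2d_i^2$, where
$$\zeta=\sum_i\{a_i+4qa_i^2(1-2x_i)\}d_i.$$
The variable $\zeta$ has conditional mean zero, and its coefficients are at most $2a_i$ in absolute value. As $d$ has at most $q$ non-zero entries, $|\zeta|\le1/2$ and $\zeta^2\le4q\sum_ia_i^2d_i^2$. Since $e^{\zeta-\zeta^2}\le1+\zeta$ in this range, $e^V$ is a bounded supermartingale. Comparing its initial and final values gives (2) with $\gamma=4q$.

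For the converse, let $\varphi$ indicate a tie among the $m$ values of $Y$. Then $P^m\varphi=0$. Since $\widehat P$ has at most $N$ atoms, $\widehat P^m\varphi\ge1-e^{-m(m-1)/(2N)}$. ∎

**Proof of Corollaries 1–3.** By Proposition 1 and Theorem 2(a), each resampled statistic has the same limit d.f. $J$ as the corresponding centered statistic. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical d.f. of the $M$ replicates also converges to $J$, in probability, at continuity points.

If $J$ is regular at $u$, then for small $\epsilon$ there are continuity points $x_\pm$ with $J(x_\pm)=u\pm\epsilon$. The empirical $u$-quantile lies between them with probability tending to 1. The centered statistic is therefore at most that quantile with probability tending to $u$. This proves Corollaries 1 and 2.

Under $H_0$, the test statistic is at most its centered version, with equality if $L_1=L_2$. If $H_0$ is false it diverges, while $\widehat c=O_p(1)$. This proves Corollary 3. ∎

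**Proof of Proposition 3.** We may take $T_i$ uniform on $[0,1]$. Put $n=N/k$ and $\zeta=e^{2\pi\mathrm i/k}$.

*Part (a).* Clearly $\kappa_N=k$. Let $Ph=0$, $g(T)=E[h\mid T]$ and $e_i=h(Z_i)-g(T_i)$. Then
$$\sqrt N\,U_Nh=\sum_ig(T_i)+\sum_i(kD_i-1)g(T_i)+k\sum_iD_ie_i. \tag{11}$$

For the unit of rank $r$ we have $kD_i-1=\sum_{a=1}^{k-1}\zeta^{a(r-r_0)}$, where $r_0$ is the random start. The ranks of two units located at $u<v$ differ by one plus a binomial $(N-2,v-u)$ variable. Hence, for $\beta=\zeta^a\ne1$,
$$E\Big|\sum_r\beta^rg(T_{(r)})\Big|^2=NPg^2+2N(N-1)\operatorname{Re}\iint_{u<v}g(u)g(v)\,\beta\,\{1-(v-u)(1-\beta)\}^{N-2}du\,dv.$$
Now $|1-t(1-\beta)|^2=1-t(1-t)|1-\beta|^2$, so $\int_0^1|1-t(1-\beta)|^{N-2}dt\le C/N$. By Schur's test, the middle sum in (11) has second moment at most $CN\,Pg^2$. That sum is bounded when $g$ is a step function. By density, it is $o_p(\sqrt N)$ for every $g\in L^2$.

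The same bound, with truncation, gives $N^{-1}\sum_ikD_if(T_i)\to Ef(T_1)$ in probability for every integrable $f$. Given the $T_i$ and the start, the last sum in (11) has independent centered terms. Its conditional variance, divided by $N$, therefore tends to $kE\operatorname{Var}(h\mid T)$. The conditional Lindeberg condition holds in probability, since $Ee_1^2<\infty$. The first sum depends only on the $T_i$ and obeys the ordinary central limit theorem. This proves (a).

*Part (b).* Put $l=2m$ and $\tilde\varphi=\varphi-P^m\varphi$. We have
$$E(\widehat P^m\varphi-P^m\varphi)^2=E\widehat P^l(\tilde\varphi\otimes\tilde\varphi),\qquad P^l(\tilde\varphi\otimes\tilde\varphi)=0.$$
It is thus enough to show that the mean measure $E\widehat P^l$ approaches $P^l$ in total variation. The part of $E\widehat P^l$ arising from distinct units has density
$$\frac{N(N-1)\cdots(N-l+1)}{N^l}\;k^l\Pr(D_1=\dots=D_l=1\mid Z_1,\dots,Z_l)$$
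with respect to $P^l$. The first factor tends to 1. It suffices to show that the remaining factor tends to 1 uniformly on a set of $P^l$-probability tending to 1.

Let $t_1,\dots,t_{l-1}$ be the gaps between the ordered values $T_1,\dots,T_l$, and let $t_l=1-\sum_{j<l}t_j$. The numbers of other units in these gaps are multinomial. All $l$ units are selected exactly when the first $l-1$ counts equal $-1$ modulo $k$ and the start takes the right value. By Fourier inversion, the remaining factor equals
$$\sum_a\zeta^{\sum_ja_j}\Big(\sum_jt_j\zeta^{a_j}\Big)^{N-l},$$
where $a$ ranges over $\{0,\dots,k-1\}^l$ with $a_l=0$. The term $a=0$ equals 1.

Suppose $\min_jt_j\ge\tau$. For $a\ne0$, group the indices by the value of $a_j$. The heaviest group has total length at least $1/k$, and some number $b\ge1$ of indices lie outside it. Then
$$\Big|\sum_jt_j\zeta^{a_j}\Big|^2=1-\sum_{j<j'}t_jt_{j'}|\zeta^{a_j}-\zeta^{a_{j'}}|^2\le1-b\tau|1-\zeta|^2/k.$$
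At most $k(lk)^b$ vectors $a$ correspond to a given $b$. Take $\tau=C\log N/N$ with $C$ large. The terms with $a\neq0$ then contribute at most $\sum_{b\ge1}k(lk/N^2)^b\to0$. Finally, $\Pr(\min_jt_j<\tau)\le l^2\tau\to0$.

*Part (c).* Let $N_i^*$ and $C_i$ be the numbers of copies of sampled unit $i$ in the pseudo-population and in the resample. These are independent of the values of $Y$, and $\sum_iC_i=n$. Hence $NE(\bar Y^*-\bar Y)^2$ is $k\sigma^2$ times the average of $E(C_i-1)^2$ over the sample.

The copies of a unit are adjacent in the sorted pseudo-population. So, given the pseudo-population, $C_i$ is one of the two integers nearest to $x=N_i^*/k$ and has mean $x$. Its conditional variance is at most $|x-1|$. Since $N_i^*$ is binomial with mean $k$,
$$E(C_i-1)^2\le E(x-1)^2+E|x-1|\le k^{-1}+k^{-1/2}.\qquad∎$$
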